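\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Asymptotic Normality for the Multiple-Quantile Test of Constant Multivariate Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Wu, Xiao and Zhang (2026) test for structural change in a volatility matrix with a leave-$q$-out quadratic form in estimated quantile scores. Their main theorem gives the studentized statistic a standard normal null limit. We give a short proof of this theorem for the full range of tuning parameters that they allow. The main device is to shift each sample quantile, on the probability scale, by an independent random amount of at most $1/T$. The shifted quantile at a random level has a density that is bounded in mean square, so the Cauchy--Schwarz inequality removes the estimation effect. The rest follows from one variance inequality and a reduction to independent blocks. The proof uses no expansion of the quantile objective, no chaining, and no martingale approximation of the scores. It replaces the original density conditions by local continuity of the marginal distributions, and it shows that the limiting variance is always positive.
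\end{abstract}

\noindent\textbf{JEL Codes}: C12, C14, C22.

\noindent\textbf{Keywords}: Structural change; Quantile scores; Quadratic forms; Absolute regularity; Sample quantiles.

\section{Introduction}

Tests of constant volatility that are built on sample covariances need high moments, which financial returns may lack. Wu, Wu, Xiao and Zhang (2026), hereafter WWXZ, work instead with bounded quantile scores of the products $u_{it}u_{jt}$, integrated over a range of levels. As in Juhl and Xiao (2013), they form a kernel-weighted $U$-statistic and delete the pairs that are close in time. The critical values of their test rest on their Theorem~1, which states that the studentized statistic is asymptotically $\mathcal N(0,1)$ under the null.

Two difficulties stand in the way of this theorem. The first is that the statistic is a degenerate quadratic form in dependent variables. Hall (1984) treats degenerate $U$-statistics of independent data by a martingale argument. For lag-window estimators, which are quadratic forms of the same type, Rosenblatt (1984) works under strong mixing and cumulant conditions. Liu and Wu (2010) and, in Hilbert space, van Delft (2020) use martingale approximations for functions of independent innovations. WWXZ also approximate the scores by martingale differences, and then identify the limit of the predictable variation of the resulting form.

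The second difficulty is that estimated quantiles enter through indicator functions. WWXZ impose smooth marginal and conditional densities in order to expand the quantile objective uniformly and to control local perturbations of the scores. The closest result that avoids densities is that of Kley, Volgushev, Dette and Hallin (2016) on rank-based smoothed periodograms. They prove process convergence uniformly in the levels, using cumulant bounds of every order. Their bandwidth conditions correspond to $T^c\le Th\le T^{1-c}$ for some $c>0$, which is narrower than the range in WWXZ.

This paper starts from the fact that the statistic is an integral over the level, so that uniform control is more than is needed. We randomize the sample quantile slightly and bound the estimation effect by the Cauchy--Schwarz inequality. The only moment calculation this requires is the variance of a quadratic form. The same calculation reduces the infeasible statistic to a form in independent blocks, and it gives consistency of the variance estimator. We have not seen the randomization used for this purpose elsewhere. The other tools are classical and are credited where they appear. We know the proof of WWXZ only from the description in their Section~3.1, not from their supplement, and we use none of their results.

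Section~2 recalls the test. Section~3 gives the assumptions, the theorem and the plan of the proof, and Section~4 concludes. The Appendix contains the complete proof.

We fix $\I=[\underline\tau,\overline\tau]$ with $0<\underline\tau<\overline\tau<1$. We write $\ind\{\cdot\}$ for an indicator, $x_+=\max(x,0)$, $\|\cdot\|_F$ for the Frobenius norm, $\|Z\|_r=(E|Z|^r)^{1/r}$, and $\|f\|_{L^2}^2=\int_{\mathbb R}f^2$. The constant $C$ may change from line to line, but depends on neither $T$ nor the quantile levels. Inequalities are asserted for all large $T$.

\section{The Model and the Test}

\subsection{Model and Null Hypothesis}

The observations are $u_t=\Sigma_t^{1/2}\varepsilon_t\in\mathbb R^d$, $t=1,\dots,T$, where $\Sigma_t$ is deterministic and positive definite. The null hypothesis $\mathbb H_0$ is that $\Sigma_t$ does not depend on $t$. Put $p=d(d+1)/2$ and
\[
X_t=(X_{t1},\dots,X_{tp})^\top=\operatorname{vech}(u_tu_t^\top).
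\]
Under $\mathbb H_0$ and stationarity of $\{\varepsilon_t\}$, the variable $X_{tj}$ has a distribution function $F_j$ that is free of $t$. Its quantile function is $G_j(\tau)=\inf\{x:F_j(x)\ge\tau\}$.

\subsection{The $U$-statistic}

Let $\widehat G_j(\tau)$ minimize $\sum_t(X_{tj}-x)(\tau-\ind\{X_{tj}\le x\})$ over $x$. The true and estimated score vectors have coordinates
\[
M_{tj}(\tau)=\tau-\ind\{X_{tj}\le G_j(\tau)\},\qquad
\widehat M_{tj}(\tau)=\tau-\ind\{X_{tj}\le\widehat G_j(\tau)\}.
\]
Given a weight $w$, we regard them as elements of the Hilbert space with inner product $\langle f,g\rangle=\int_\I w(\tau)f(\tau)^\top g(\tau)\,d\tau$ and norm $\|\cdot\|$. For a kernel $k$, a bandwidth $h$ and an integer lag $q$, set $b=Th$ and define the symmetric $T\times T$ matrix $A=(a_{ts})$ by
\[
a_{ts}=\frac1{\sqrt{Tb}}\,k\Big(\frac{t-s}b\Big)\ind\{|t-s|>q\}.
\]
The numerator of the WWXZ statistic and its infeasible version are
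\[
\widetilde\lambda_{BT}=\sum_{t,s}a_{ts}\langle\widehat M_t,\widehat M_s\rangle,\qquad
\lambda_T=\sum_{t,s}a_{ts}\langle M_t,M_s\rangle .
\]

Let $\Gamma_\ell(\tau_1,\tau_2)=E[M_\ell(\tau_1)M_0(\tau_2)^\top]$, and let $\Theta=\sum_{\ell\in\mathbb Z}\Gamma_\ell$ be the long-run covariance. With $\widehat M_t^c=\widehat M_t-T^{-1}\sum_s\widehat M_s$, its Bartlett estimator is
\[
\widehat\Theta(\tau_1,\tau_2)=\sum_{t,s}\omega_{ts}\widehat M^c_t(\tau_1)\widehat M^c_s(\tau_2)^\top,\qquad
\omega_{ts}=\frac1T\Big(1-\frac{|t-s|}q\Big)_+ .
\]
Write $\|\Theta\|_w^2=\int_\I\int_\I w(\tau_1)w(\tau_2)\|\Theta(\tau_1,\tau_2)\|_F^2\,d\tau_1d\tau_2$ and $\kappa=\int k^2$. The variance, its estimator and the test statistic are
\[
V=2\kappa\|\Theta\|_w^2,\qquad
\widehat V_{BT}=2\|A\|_F^2\|\widehat\Theta\|_w^2,\qquad
\widehat U_T=\widetilde\lambda_{BT}\big/\sqrt{\widehat V_{BT}} .
\]
These agree with equations (16), (13) and (12) of WWXZ, because interchanging $\tau_1$ and $\tau_2$ transposes both $\Theta$ and $\widehat\Theta$.

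\section{Asymptotic Theory}

For $\ell\ge1$, let $\beta(\ell)$ be the total variation distance between the joint law of $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge\ell}$ and the product of their laws. Put $\beta(0)=1$.

\begin{assumption}\label{A}
The process $\{\varepsilon_t\}$ is strictly stationary, and $\beta(\ell)\le C\rho^\ell$ for some $\rho\in(0,1)$.
\end{assumption}

\begin{assumption}\label{B}
There is an open interval $\I'$, with $\I\subset\I'\subset(0,1)$, that is contained in the range of every $F_j$.
\end{assumption}

\begin{assumption}\label{C}
(a) The kernel $k$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero elsewhere.
(b) As $T\to\infty$, we have $h\to0$, $q\to\infty$, $\log(1/h)=o(q)$, $q=o(Th)$ and $q=o(\sqrt T)$.
(c) The weight $w$ is nonrandom, and is bounded away from zero and infinity on $\I$.
\end{assumption}

Assumptions~\ref{A} and~\ref{C} restate Assumptions~2 and~4 of WWXZ. Assumption~\ref{B} follows from their Assumption~3(a). That condition makes $F_j$ continuous and strictly increasing on an interval $[x_-,x_+]$ whose interior contains $G_j(\I)$. Hence $F_j(x_-)<\underline\tau$ and $F_j(x_+)>\overline\tau$, and the intermediate value theorem applies. We do not need their Assumption~1 on the path of $\Sigma_t$, their Assumption~3(b) on conditional densities, or their standing condition $V>0$.

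\begin{remark}
Dropping the density conditions matters even for Gaussian data. If $u_t\sim\mathcal N(0,I_d)$ with $d\ge2$, then $u_{1t}u_{2t}$ has density $\pi^{-1}\int_0^\infty y^{-1}e^{-(y^2+x^2/y^2)/2}\,dy$. This is unbounded near the median $x=0$. So the bounded-density requirement in Assumption~3(a) of WWXZ fails whenever $1/2\in\I$, while Assumption~\ref{B} holds.
\end{remark}

The next result therefore contains Theorem~1 of WWXZ.

\begin{theorem}\label{thm}
Under $\mathbb H_0$ and Assumptions~\ref{A}--\ref{C}, we have $V>0$, $\widetilde\lambda_{BT}\xrightarrow{d}\mathcal N(0,V)$ and $\widehat V_{BT}\xrightarrow{p}V$. Consequently, $\widehat U_T\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

The proof has three steps: $\widetilde\lambda_{BT}-\lambda_T$ is negligible, $\lambda_T$ is asymptotically normal, and $\widehat V_{BT}$ is consistent.

The first step carries the main idea. Estimating a quantile changes about $\sqrt T$ indicators, and each change can move the quadratic form by $O(\sqrt h)$, so a direct bound diverges. The form is close in mean square to a smooth function of the level, but this says nothing about its values at the $T$ data points, which is where the sample quantiles lie. We therefore spread each data point over an interval of length $1/T$. This crosses only $O(1)$ other data points on average, so it costs $O(\sqrt h)$. It also turns the empirical distribution into one with a square-integrable density, against which mean-square errors can be integrated.

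In the second step we make the weights constant on blocks that are long compared with $q$ and short compared with $Th$. The block sums can be treated as independent, and an off-diagonal form in independent centered variables is exactly a martingale. The third step counts the changed indicators.

\section{Conclusion}

The null limit of the multiple-quantile test follows from geometric absolute regularity and local continuity of the marginal distributions, with no further restriction on $h$ or $q$. The argument is short because the statistic is averaged over quantile levels. It gives no uniform control in the level, and it does not address the power results in Theorems~2 and~3 of WWXZ.

\appendix
\section{Proofs}

The hypotheses of Theorem~\ref{thm} are in force throughout. We quote two standard results.

\medskip\noindent\emph{Distributional transform} (R\"uschendorf, 2009). Let $X$ have distribution function $F$ and quantile function $G$, and let $\nu$ be an independent uniform variable on $(0,1)$. Then $W=(1-\nu)F(X-)+\nu F(X)$ is uniform on $(0,1)$, and $X=G(W)$ almost surely.

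\medskip\noindent\emph{Martingale limit theorem} (McLeish, 1974, Theorem~2.3). If a martingale difference array $\{Y_j\}$ satisfies $E\max_jY_j^2\to0$ and $\sum_jY_j^2\xrightarrow{p}V\in(0,\infty)$, then $\sum_jY_j\xrightarrow{d}\mathcal N(0,V)$.

\subsection{Preliminaries}

Apply the distributional transform to each $X_{tj}$, using an i.i.d.\ sequence $\{\nu_t\}$ independent of the data. This gives a stationary sequence $W_t=(W_{t1},\dots,W_{tp})$ with uniform coordinates and $X_{tj}=G_j(W_{tj})$. Adjoining an independent i.i.d.\ sequence does not change the mixing coefficients, so those of $\{W_t\}$ are at most $\beta(\ell)$.

\begin{lemma}\label{lem:var}
Let $\xi_t$ and $\eta_t$ be time-invariant functions of $W_t$, centered and bounded by $2$ in absolute value. Then $|E\xi_t\eta_s|\le C\rho^{|t-s|}$, and for nonrandom real coefficients $c=(c_{ts})$ and $(c_t)$,
\begin{align}
\Var\Big(\sum_{t,s}c_{ts}\xi_t\eta_s\Big)&\le C(E|\xi_1|)^{1/2}\|c\|_F^2,\label{var}\\
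\Big\|\sum_tc_t\xi_t\Big\|_4^2&\le C\sum_tc_t^2.\label{four}
\end{align}
If moreover $|c_{ts}|\le C(Tb)^{-1/2}$, and $c_{ts}=0$ for $|t-s|\le q$, then
\begin{equation}\label{off}
\Big\|\sum_{t,s}c_{ts}\xi_t\eta_s\Big\|_2\le C(E|\xi_1|)^{1/4}\|c\|_F+C\sqrt h .
\end{equation}
The constants do not depend on the two functions.
\end{lemma}

Bounds like \eqref{var} are well known; see Yaskov (2015). The cumulant estimate below is the usual one, as in Andrews (1991, Lemma~1).

\begin{proof}
The bound on $E\xi_t\eta_s$ follows from the definition of $\beta$. Next,
\[
\Cov(\xi_t\eta_s,\xi_{t'}\eta_{s'})
=E[\xi_t\xi_{t'}]E[\eta_s\eta_{s'}]+E[\xi_t\eta_{s'}]E[\eta_s\xi_{t'}]
+\operatorname{cum}(\xi_t,\eta_s,\xi_{t'},\eta_{s'}).
\]
Order the four times and split them at the largest gap $\ell$, so that $\ell\ge(|t-t'|+|s-s'|)/6$. Making the two groups independent changes each mixed moment by at most $C\beta(\ell)$, and it makes the cumulant vanish. The covariance is thus at most
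\[
C\big\{\rho^{(|t-t'|+|s-s'|)/6}+\rho^{|t-s'|+|s-t'|}\big\}
\]
in absolute value. By boundedness it is also at most $CE|\xi_1|$. The geometric mean of these two bounds, summed over $(t',s')$, is at most $C(E|\xi_1|)^{1/2}$. Now \eqref{var} follows from $2|c_{ts}c_{t's'}|\le c_{ts}^2+c_{t's'}^2$.

For \eqref{four}, note that the square of the sum has mean at most $C\sum_tc_t^2$. Its variance is at most $C(\sum_tc_t^2)^2$, by \eqref{var} with $c_{ts}=c_tc_s$.

For \eqref{off}, the mean of the sum is at most $C(Tb)^{-1/2}T\rho^q=Ch^{-1/2}\rho^q$ in absolute value. Since $\log(1/h)=o(q)$, we have $\rho^q\le h$ for large $T$.
\end{proof}

Assumption~\ref{C} gives $b\to\infty$ and
\begin{equation}\label{weights}
|a_{ts}|\le\frac C{\sqrt{Tb}},\qquad
\sum_s|a_{ts}|\le C\sqrt h,\qquad
\|A\|_F^2=\frac1b\sum_{q<|\ell|\le b}\Big(1-\frac{|\ell|}T\Big)k^2\Big(\frac\ell b\Big)\to\kappa .
\end{equation}

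We now fix one coordinate $j$ and suppress it, so that $W_t$ is a scalar. Let $H$ be the empirical distribution function of $W_1,\dots,W_T$, and let $\gamma(\tau)=\inf\{x:H(x)\ge\tau\}$. For $x\in\mathbb R$ and $\tau\in(0,1)$, put
\begin{align*}
e_t(x)&=\Pr(W_t\le x)-\ind\{W_t\le x\},&\bar e(x)&=T^{-1}\textstyle\sum_te_t(x),\\
e_t^c(x)&=e_t(x)-\bar e(x)=H(x)-\ind\{W_t\le x\},&\widehat e_t(\tau)&=\tau-\ind\{W_t\le\gamma(\tau)\}.
\end{align*}
All of these lie in $[-1,1]$, and \eqref{four} gives $\|\bar e(x)\|_4\le CT^{-1/2}$.

For $x\in\I'$, Assumption~\ref{B} gives $F_j(G_j(x))=x$. Hence $X_{tj}\le G_j(x)$ if and only if $W_t\le x$. In particular, $M_{tj}=e_t$ on $\I$. When $T\tau$ is not an integer, $\widehat G_j(\tau)$ is unique and equals the $\lceil T\tau\rceil$th order statistic, which is $G_j(\gamma(\tau))$. Since $H(x)\xrightarrow{p}x$ on $[0,1]$ and $\gamma$ is monotone, $\gamma(\I)\subset\I'$ with probability tending to one. On that event, $\widehat M_{tj}(\tau)=\widehat e_t(\tau)$ for all but finitely many $\tau\in\I$. We may therefore replace $\widehat M_{tj}$ by $\widehat e_t$ in $\widetilde\lambda_{BT}$ and $\widehat V_{BT}$, and we do so from now on.

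Finally, define the moving-window density estimator with window $1/T$,
\[
N(x)=T\{H(x)-H(x-1/T)\}=\sum_t\ind\{W_t\le x<W_t+1/T\}.
\]

\begin{lemma}\label{lem:N}
$E\|N\|_{L^2}^2\le C$.
\end{lemma}

\begin{proof}
We have $\|N\|_{L^2}^2=\sum_{t,s}(1/T-|W_t-W_s|)_+$. Each term lies in $[0,1/T]$, and for two independent uniform variables its mean would be at most $T^{-2}$. The expectation of the sum is therefore at most $\sum_{t,s}\{T^{-2}+T^{-1}\beta(|t-s|)\}\le C$.
\end{proof}

\subsection{The Effect of Estimating the Quantiles}

\begin{proposition}\label{prop:plug}
$E|\widetilde\lambda_{BT}-\lambda_T|\le C(\sqrt h+T^{-1/20})$.
\end{proposition}

\begin{proof}
For one coordinate, let $Q$, $Q^c$ and $\widehat Q$ be the quadratic forms of $A$ in $(e_t)$, $(e_t^c)$ and $(\widehat e_t)$. For example, $Q(x)=\sum_{t,s}a_{ts}e_t(x)e_s(x)$. Since $p$ is fixed and $w$ is bounded, it suffices to bound $E\int_0^1|\widehat Q(\tau)-Q(\tau)|\,d\tau$.

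\medskip\noindent\emph{Step 1: smoothing.}
By symmetry of $A$,
\[
Q(x)-Q(y)=\sum_{t,s}a_{ts}\{e_t(x)-e_t(y)\}\{e_s(x)+e_s(y)\}.
\]
Since $E|e_t(x)-e_t(y)|\le2|x-y|$, inequality \eqref{off} gives
\[
\|Q(x)\|_2\le C,\qquad\|Q(x)-Q(y)\|_2\le C(|x-y|^{1/4}+\sqrt h).
\]
The row sums $r_t=\sum_sa_{ts}$ are at most $C\sqrt h$, and $Q^c-Q=-2\bar e\sum_tr_te_t+\bar e^2\sum_tr_t$. By \eqref{four},
\[
\|Q^c(x)-Q(x)\|_2\le CT^{-1/2}\sqrt{Th}+CT^{-1}T\sqrt h\le C\sqrt h .
\]
Let $\delta=T^{-1/5}$ and $Q_\delta(x)=\delta^{-1}\int_x^{x+\delta}Q(y)\,dy$. The functions $Q$, $Q^c$ and $Q_\delta$ vanish outside $[-1,1]$. Integrating the bounds above therefore gives
\begin{equation}\label{smooth}
E\|Q\|_{L^2}^2\le C,\qquad
E\|Q-Q_\delta\|_{L^2}^2+E\|Q^c-Q_\delta\|_{L^2}^2\le C(\delta^{1/2}+h).
\end{equation}
Also, by the Cauchy--Schwarz inequality,
\begin{equation}\label{holder}
|Q_\delta(x)-Q_\delta(y)|\le2\delta^{-1}|x-y|^{1/2}\|Q\|_{L^2}.
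\end{equation}

\noindent\emph{Step 2: randomizing the quantile.}
Hold $W_1,\dots,W_T$ fixed. Draw $\tau$ and $v$ independently and uniformly from $(0,1)$, write $E^*$ for expectation over these two variables, and set
\[
z=\gamma(\tau)+v/T .
\]
Since $\gamma(\tau)$ has distribution function $H$, the variable $z$ has density $N$. Since $z-1/T<\gamma(\tau)\le z$, we have $H(z-1/T)\le\tau\le H(\gamma(\tau))\le H(z)$. Therefore
\[
\sum_t|\widehat e_t(\tau)-e^c_t(z)|\le T\{H(z)-\tau\}+T\{H(z)-H(\gamma(\tau))\}\le2N(z).
\]
Factoring the difference of the two forms as in Step~1 and using \eqref{weights}, we get
\begin{equation}\label{shift}
|\widehat Q(\tau)-Q^c(z)|\le C\sqrt h\,N(z).
\end{equation}
The area between the graph of $H$ and the diagonal equals both $\int_0^1|\gamma(\tau)-\tau|\,d\tau$ and $\int_0^1|\bar e(x)|\,dx$. Hence
\begin{equation}\label{close}
EE^*|z-\tau|\le CT^{-1/2}.
\end{equation}

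\noindent\emph{Step 3: combining the bounds.}
By \eqref{shift}, \eqref{holder} and the Cauchy--Schwarz inequality,
\begin{align*}
E^*|\widehat Q(\tau)-Q^c(z)|&\le C\sqrt h\,\|N\|_{L^2}^2,\\
E^*|Q^c(z)-Q_\delta(z)|&\le\|N\|_{L^2}\|Q^c-Q_\delta\|_{L^2},\\
E^*|Q_\delta(z)-Q_\delta(\tau)|&\le2\delta^{-1}\|Q\|_{L^2}(E^*|z-\tau|)^{1/2},\\
E^*|Q_\delta(\tau)-Q(\tau)|&\le\|Q_\delta-Q\|_{L^2}.
\end{align*}
Add the four lines, take expectations, and apply the Cauchy--Schwarz inequality once more. Lemma~\ref{lem:N}, \eqref{smooth} and \eqref{close} give
\[
E\int_0^1|\widehat Q(\tau)-Q(\tau)|\,d\tau\le C(\sqrt h+\delta^{1/4}+\delta^{-1}T^{-1/4})\le C(\sqrt h+T^{-1/20}).\qedhere
\]
\end{proof}

\subsection{The Infeasible Statistic}

The next argument combines Bernstein's blocking method, in the total variation form used by Yu (1994), with the martingale decomposition used by Hall (1984).

\begin{proposition}\label{prop:clt}
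If $V>0$, then $\lambda_T\xrightarrow{d}\mathcal N(0,V)$.
\end{proposition}

\begin{proof}
\emph{Step 1: blocking.}
Put $g=\lceil\sqrt{qb}\rceil$, $m=\lceil\sqrt{gb}\rceil$ and $n=\lfloor T/m\rfloor$. Then $q=o(g)$, $g=o(m)$ and $m=o(b)$. Also $\log T=\log b+\log(1/h)=o(g)$, so $T\beta(g)\to0$. For $1\le i,j\le n$, define
\[
B_i=\{(i-1)m+1,\dots,im-g\},\qquad
\alpha_{ij}=\frac m{\sqrt{Tb}}\,k\Big(\frac{(i-j)m}b\Big)\ind\{i\ne j\}.
\]
Let $A^*$ have entries $a^*_{ts}=\alpha_{ij}/m$ for $t\in B_i$ and $s\in B_j$, and zero entries elsewhere. Like $A$, it vanishes for $|t-s|\le q$ and has entries of size $O((Tb)^{-1/2})$.

Only $O(Tb)$ entries of $A-A^*$ are nonzero. Of these, $O((ng+m)b)$ have an index that lies in no block, and $O(Tm)$ have $|t-s|$ within $m$ of $0$ or of $b$. Each of the others is $O((Tb)^{-1/2}m/b)$, by the Lipschitz property of $k$. Hence
\[
\|A-A^*\|_F^2\le C(g/m+m/b)\to0 .
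\]
Put $S_i=m^{-1/2}\sum_{t\in B_i}M_t$. Applying \eqref{off} with $c=A-A^*$ to each coordinate and level, and integrating over the level, we obtain
\[
\lambda_T=\sum_{i,j}\alpha_{ij}\langle S_i,S_j\rangle+o_p(1).
\]
Moreover,
\begin{equation}\label{alpha}
\sum_{i,j}\alpha_{ij}^2=\frac{m^2}{(m-g)^2}\|A^*\|_F^2\to\kappa,\qquad
\max_j\sum_i\alpha_{ij}^2\le\frac Cn .
\end{equation}
Split off one block at a time and use the definition of $\beta$. This shows that the law of $(S_1,\dots,S_n)$ is within $n\beta(g)\to0$, in total variation, of the product of its marginals. So we may take the $S_i$ to be i.i.d.

\medskip\noindent\emph{Step 2: independent blocks.}
We have $ES_1=0$, and $E\|S_1\|^4\le C$ by \eqref{four}. Since $\|\Gamma_\ell\|_F\le C\rho^{|\ell|}$,
\[
E[S_1(\tau_1)S_1(\tau_2)^\top]=\sum_\ell\frac{(m-g-|\ell|)_+}m\,\Gamma_\ell(\tau_1,\tau_2)\to\Theta(\tau_1,\tau_2)
\]
uniformly on $\I^2$. Thus $E\langle S_1,S_2\rangle^2\to\|\Theta\|_w^2$.

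The quadratic form equals $\sum_jY_j$, where $Y_j=2\langle S_j,\sum_{i<j}\alpha_{ij}S_i\rangle$ are martingale differences. By independence and \eqref{alpha},
\[
\sum_jEY_j^2=2\,E\langle S_1,S_2\rangle^2\sum_{i,j}\alpha_{ij}^2\to V .
\]
In the expansion of $E\|\sum_{i<j}\alpha_{ij}S_i\|^4$, a term vanishes unless its indices are equal in pairs. This expectation is therefore at most $3(\sum_i\alpha_{ij}^2)^2E\|S_1\|^4$, and so $EY_j^4\le C/n^2$. It follows that
\[
E\max_jY_j^2\le\Big(\sum_jEY_j^4\Big)^{1/2}\to0 .
\]
Finally, $Y_j$ involves only the $S_i$ with $j-b/m\le i\le j$. Hence $Y_j$ and $Y_{j'}$ are independent when $|j-j'|>b/m$, and
\[
\Var\Big(\sum_jY_j^2\Big)\le n\Big(\frac{2b}m+1\Big)\frac C{n^2}\le Ch\to0 .
\]
Thus $\sum_jY_j^2\xrightarrow{p}V$, and McLeish's theorem applies.
\end{proof}

\subsection{The Variance}

\begin{proposition}\label{prop:var}
$\widehat V_{BT}\xrightarrow{p}V$.
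\end{proposition}

\begin{proof}
Let $\widetilde\Theta(\tau_1,\tau_2)=\sum_{t,s}\omega_{ts}M_t(\tau_1)M_s(\tau_2)^\top$. Its mean is $\sum_\ell(1-|\ell|/q)_+(1-|\ell|/T)\Gamma_\ell$, which tends to $\Theta$ uniformly. By \eqref{var}, each entry has variance at most $C\sum_{t,s}\omega_{ts}^2\le Cq/T$. Hence $E\|\widetilde\Theta-\Theta\|_w^2\to0$.

Put $D_j(\tau)=T^{-1}\sum_t|\widehat M^c_{tj}(\tau)-M_{tj}(\tau)|$. The row and column sums of $(\omega_{ts})$ are at most $q/T$, so
\[
|\widehat\Theta_{jj'}(\tau_1,\tau_2)-\widetilde\Theta_{jj'}(\tau_1,\tau_2)|\le q\{D_j(\tau_1)+D_{j'}(\tau_2)\}.
\]
For coordinate $j$, let $J$ be the largest jump of $H$. Then $\widehat M^c_{tj}(\tau)=e^c_t(\gamma(\tau))$ and $0\le H(\gamma(\tau))-\tau\le J$. The differences $\ind\{W_t\le\gamma(\tau)\}-\ind\{W_t\le\tau\}$ have the same sign for all $t$. Therefore
\[
D_j(\tau)\le|H(\gamma(\tau))-\tau|+|H(\gamma(\tau))-H(\tau)|\le2J+|\bar e(\tau)| .
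\]
Since $N\ge TJ$ on an interval of length $1/T$, we have $TJ^2\le\|N\|_{L^2}^2$. By Lemma~\ref{lem:N}, $ED_j(\tau)^2\le C/T$. Thus $E\|\widehat\Theta-\widetilde\Theta\|_w^2\le Cq^2/T\to0$. We conclude that $\|\widehat\Theta\|_w\xrightarrow{p}\|\Theta\|_w$, and \eqref{weights} gives the claim.
\end{proof}

The last lemma is needed only to dispense with the hypothesis $V>0$, which WWXZ assume. Its proof is a classical coboundary argument from ergodic theory; see Petersen (1973) and Hal\'asz (1976).

\begin{lemma}\label{lem:pos}
$V>0$.
\end{lemma}

\begin{proof}
The function $\Theta$ is a uniformly convergent sum of continuous functions. So it suffices to show that $\Theta_{11}(\tau,\tau)\ne0$ for one $\tau\in\I$. Suppose otherwise, and write $e_t=M_{t1}(\tau)$, $c_\ell=Ee_0e_\ell$ and $s_n=e_1+\dots+e_n$. Since $\sum_\ell c_\ell=0$, the quantity $Es_n^2=-\sum_\ell\min(n,|\ell|)c_\ell$ is bounded. Hence $s_n$ has a weak limit point $Z$ in mean square.

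Let $\vartheta$ be the shift on the path space of $\{W_t\}$. It is mixing in the ergodic sense because $\beta(\ell)\to0$. We have $s_n-s_n\circ\vartheta=e_1-e_{n+1}$, and $e_{n+1}\to0$ weakly. Thus $Z-Z\circ\vartheta=e_1$, which equals $\tau$ modulo $1$. For $\phi=\exp(2\pi\mathrm iZ)$, this gives $E[\bar\phi\cdot(\phi\circ\vartheta^n)]=\exp(-2\pi\mathrm in\tau)$. By mixing, the left side converges. The right side does not, because $0<\tau<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Lemma~\ref{lem:pos} gives $V>0$. Propositions~\ref{prop:plug} and~\ref{prop:clt} give $\widetilde\lambda_{BT}\xrightarrow{d}\mathcal N(0,V)$, and Proposition~\ref{prop:var} gives $\widehat V_{BT}\xrightarrow{p}V$. By Slutsky's theorem, $\widehat U_T\xrightarrow{d}\mathcal N(0,1)$.\qed

\section*{References}
\begin{description}\small
\item[] Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
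\item[] Hal\'asz, G. (1976). Remarks on the remainder in Birkhoff's ergodic theorem. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 28, 389--395.
\item[] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.
\item[] Juhl, T. and Z. Xiao (2013). Nonparametric tests of moment condition stability. \emph{Econometric Theory} 29, 90--114.
\item[] Kley, T., S. Volgushev, H. Dette and M. Hallin (2016). Quantile spectral processes: Asymptotic analysis and inference. \emph{Bernoulli} 22, 1770--1807.
\item[] Liu, W. and W. B. Wu (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26, 1218--1245.
\item[] McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.
\item[] Petersen, K. (1973). On a series of cosecants related to a problem in ergodic theory. \emph{Compositio Mathematica} 26, 313--317.
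\item[] Rosenblatt, M. (1984). Asymptotic normality, strong mixing and spectral density estimates. \emph{Annals of Probability} 12, 1167--1180.
\item[] R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.
\item[] van Delft, A. (2020). A note on quadratic forms of stationary functional time series under mild conditions. arXiv:1905.13186.
\item[] Wu, J., R. Wu, Z. Xiao and M. Zhang (2026). Robust nonparametric testing for structural changes in multivariate volatility via multiple quantiles. arXiv:2608.25310.
\item[] Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.
\item[] Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 94--116.
\end{description}

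\end{document}
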